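\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{\Large A Short Proof of the Optimal Linear Convergence Rate\\
of the Generalized Proximal Point Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The proximal point algorithm (PPA) is a classical method for finding a zero of a maximal monotone operator. Rockafellar proved that it converges linearly when the inverse operator is Lipschitz continuous at $0$. Tao and Yuan extended this theorem to the exact and inexact generalized PPA with a relaxation factor in $(0,2)$, and Gu and Yang sharpened the rate for factors below $1$. We derive these results, in any real Hilbert space, from one short lemma: no step of the algorithm is worse than a step for a suitable multiplication operator on the complex plane. The lemma needs no multipliers and no case distinction on the parameters, and the rate it gives is optimal by construction. It applies at any distance from the solution, so the global convergence analysis that usually precedes the rate estimate is not needed.
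\end{abstract}

\section{Introduction}\label{sec:intro}

Throughout, $H$ is a real Hilbert space and $T:H\to 2^H$ is a maximal monotone operator. This means that $\langle z-z',w-w'\rangle\ge0$ whenever $w\in T(z)$ and $w'\in T(z')$, and that no pair can be added to the graph of $T$ without losing this property. We are concerned with the inclusion
\begin{equation}\label{problem}
0\in T(z).
\end{equation}
The proximal point algorithm (PPA) of Martinet \cite{Mar} and Rockafellar \cite{Rock} solves \eqref{problem} by iterating the resolvents $J_{cT}:=(I+cT)^{-1}$, $c>0$. Adding a relaxation factor $\gamma$ gives the generalized PPA \cite{EB,GT},
\begin{equation}\label{exact}
z^{k+1}=z^k-\gamma\bigl(z^k-J_{c_kT}(z^k)\bigr),
\end{equation}
and allowing a relative error in the resolvent gives its inexact version,
\begin{equation}\label{inexact}
z^{k+1}=(1-\gamma)z^k+\gamma\bar z^k,\qquad
\|\bar z^k-J_{c_kT}(z^k)\|\le\delta_k\|z^k-z^{k+1}\|.
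\end{equation}
The starting point $z^0\in H$ is arbitrary, and we always assume that
\[
0<\gamma<2,\qquad c_k\ge\kappa>0,\qquad \delta_k\ge0,\qquad \sum_k\delta_k<\infty .
\]

Suppose that $T^{-1}$ is Lipschitz continuous at $0$ with modulus $a>0$ (Definition~\ref{def:lip}), and let $z^*$ be the solution of \eqref{problem}. For $\gamma=1$, linear convergence is due to Rockafellar \cite[Theorem~2]{Rock}. The main result of Tao and Yuan \cite[Theorems~3.5 and~4.7]{TY} covers every $\gamma\in(0,2)$. With
\begin{equation}\label{TYfactors}
\varrho_k:=1-\min(\gamma,2\gamma-\gamma^2)\frac{c_k^2}{a^2+c_k^2},\qquad
\theta_k:=\frac{\sqrt{\varrho_k}+\gamma\delta_k}{1-\gamma\delta_k},
\end{equation}
it says that, for all large $k$, the $k$th step multiplies the distance to $z^*$ by at most $\sqrt{\varrho_k}$ in \eqref{exact} and by at most $\theta_k<1$ in \eqref{inexact}. Tao and Yuan also state that $\varrho_k$ is optimal. Gu and Yang \cite{GY} showed that this is so only for $\gamma\ge1$, and found the optimal factor for all $\gamma$. Ouyang \cite{Ou} carried their factor over to Hilbert spaces and to inexact iterations. Lu and Qu \cite{LQ} extended the factor $\varrho_k$ to a preconditioned scheme under bounded metric subregularity.

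The known proofs have two parts. The first is a global convergence analysis, which shows that the residuals $z^k-J_{c_kT}(z^k)$ tend to zero, so that the assumption on $T^{-1}$ eventually applies. For \eqref{inexact}, this takes three lemmas on real sequences and a perturbed Fej\'er inequality in \cite[Section~4.1]{TY}. Gu and Yang, who treat only \eqref{exact}, quote this part from \cite{TY}. Lu and Qu add a summable bound on the absolute errors and quote a general convergence theorem. The second part is a one-step estimate. In \cite{TY} the resolvent is estimated first, and the cases $\gamma<1$, $\gamma=1$ and $\gamma>1$ are then handled separately. The optimal estimate in \cite{GY} distinguishes two cases by the sign of $a^2/c_k^2+\gamma-1$, introduces three multipliers and checks six coefficient identities; its tightness is then verified on two examples. The proof in \cite[Lemma~2.14 and Theorem~3.10]{Ou} keeps this case distinction.

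Our purpose is to give a simpler proof, which drops the first part and shortens the second. We define the rate as the slowest one in a one-parameter family of planar examples, so its optimality needs no further argument. Two expansions of a square then show that an arbitrary step, taken from an arbitrary point, is no worse than a step for one of these examples (Lemma~\ref{lem:step}). Both the convergence and the rate are read off from this lemma. We do not use the convergence of residuals, quasi-Fej\'er sequences or cluster points.

The rates are those of \cite{TY,GY}, and several ingredients of the argument are also known. Describing a pair of vectors by a complex number is the idea behind the scaled relative graph of Ryu, Hannah and Yin \cite{RHY}, although none of that theory is needed here. That a local error bound extends to bounded sets with a larger modulus was observed by Li, Sun and Toh \cite{LST}; see also \cite[Lemma~1]{LQ} and \cite[Fact~3.7]{Ou}. The relative error is absorbed by the triangle inequality, as in \cite{Rock,TY}. Everything we use is proved below, except for Minty's theorem, which makes the algorithm well defined.

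Section~\ref{sec:pre} introduces the examples and their rate. Sections~\ref{sec:exact} and~\ref{sec:inexact} treat the exact and the inexact version, respectively. Section~\ref{sec:further} comments on the assumptions, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:pre}

This section fixes the assumption on $T$ and introduces the examples with which every step will be compared.

\subsection{A Definition and a Known Result}

The following condition comes from \cite{Rock}.

\begin{definition}\label{def:lip}
The operator $T^{-1}$ is \emph{Lipschitz continuous at $0$ with modulus $a$} if $T$ has exactly one zero $z^*$ and there is $\tau>0$ such that
\begin{equation}\label{lip}
w\in T(z),\quad \|w\|\le\tau\qquad\Longrightarrow\qquad \|z-z^*\|\le a\|w\|.
\end{equation}
\end{definition}

Whenever this condition is assumed, $z^*$ and $\tau$ are as in the definition, and we write $d_k:=\|z^k-z^*\|$.

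By Minty's theorem \cite{Min}, for any $c>0$, a monotone operator $T$ is maximal if and only if $I+cT$ is onto, and then $J_{cT}$ is a single-valued map defined on all of $H$. By the definition of the resolvent,
\begin{equation}\label{graph}
c^{-1}\bigl(z-J_{cT}(z)\bigr)\in T\bigl(J_{cT}(z)\bigr)\qquad\text{for all }z\in H.
\end{equation}

\subsection{A Family of Examples}\label{sec:ex}

Identify $\mathbb R^2$ with $\mathbb C$, and let
\begin{equation}\label{example}
T_\omega(z):=z/\omega,\qquad\text{where } |\omega|=a>0 \text{ and } \re\omega\ge0 .
\end{equation}
This linear operator is monotone because $\re(1/\omega)\ge0$, and maximal because $I+T_\omega$ is onto. It satisfies Definition~\ref{def:lip} with $z^*=0$ and modulus $a$.

Given $c>0$, put $\zeta:=\omega/c$, $t:=|\zeta|=a/c$ and $s:=\re\zeta$. As $\omega$ varies, $s$ takes every value in $[0,t]$. Since $z-J_{cT_\omega}(z)=z/(1+\zeta)$, a step of \eqref{exact} with $c_k=c$ is multiplication by $1-\gamma/(1+\zeta)$, and
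\begin{equation}\label{phi}
\Bigl|1-\frac{\gamma}{1+\zeta}\Bigr|^2=1-\varphi_t(s),
\qquad\text{where}\quad
\varphi_t(s):=\frac{\gamma(2-\gamma+2s)}{1+t^2+2s}.
\end{equation}
For $t>0$, we define $r(t)$ to be the slowest rate in this family:
\begin{equation}\label{r}
r(t):=\max_{0\le s\le t}\sqrt{1-\varphi_t(s)}.
\end{equation}

Let $\mu:=\min(\gamma,2\gamma-\gamma^2)\in(0,1]$. The numerator of $\varphi_t(s)$ is at least $\mu(1+2s)$, and its denominator is at most $(1+t^2)(1+2s)$. Hence
\begin{equation}\label{rbound}
r(t)^2\le1-\frac{\mu}{1+t^2}<1 .
\end{equation}
For $t=a/c_k$ the middle term is the factor $\varrho_k$ of \eqref{TYfactors}, so
\begin{equation}\label{compare}
r(a/c_k)^2\le\varrho_k\le\bar\varrho:=1-\frac{\mu\kappa^2}{a^2+\kappa^2}<1 .
\end{equation}

\begin{remark}
The function $\varphi_t$ is a quotient of affine functions with positive denominator, so it is monotone on $[0,t]$. The maximum in \eqref{r} is therefore attained at $s=0$ or at $s=t$:
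\[
r(t)^2=\max\Bigl\{1-\frac{\gamma(2-\gamma)}{1+t^2},\ \Bigl(1-\frac{\gamma}{1+t}\Bigr)^2\Bigr\}.
\]
This is the factor of Gu and Yang \cite[Theorem~3.1]{GY}. The two endpoints correspond to $\omega=ia$, the rotation in \cite[Section~2.2]{TY}, and to $\omega=a$, the scaling in \cite[Example~4.2]{GY}. The proofs below do not use this formula.
\end{remark}

\section{Convergence of the Exact Version}\label{sec:exact}

In this section we estimate a single step, deduce the linear convergence of \eqref{exact}, and record that the rate is optimal.

\subsection{Linear Convergence}

The following lemma is the only estimate on the resolvent that we need. Note that, for any $z$, its hypothesis \eqref{adm} holds for all sufficiently large $t$.

\begin{lemma}\label{lem:step}
Let $T^{-1}$ be Lipschitz continuous at $0$ with modulus $a>0$. Let $z\in H$, $c>0$ and $\hat z:=z-\gamma(z-J_{cT}(z))$. If
\begin{equation}\label{adm}
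tc\ge\max\{a,\ \|z-z^*\|/\tau\},
\end{equation}
then $\|\hat z-z^*\|\le r(t)\|z-z^*\|$.
\end{lemma}

\begin{proof}
Put $u:=J_{cT}(z)-z^*$ and $v:=z-J_{cT}(z)$, so that $z-z^*=u+v$ and $\hat z-z^*=u+v-\gamma v$. We have
\begin{equation}\label{uv}
\langle u,v\rangle\ge0\qquad\text{and}\qquad\|u\|\le t\|v\|.
\end{equation}
The first inequality follows from \eqref{graph}, $0\in T(z^*)$ and monotonicity. For the second, if $\|v\|\le c\tau$, then \eqref{lip} gives $\|u\|\le a\|v\|/c\le t\|v\|$. Otherwise, the first inequality and \eqref{adm} give $\|u\|\le\|u+v\|\le tc\tau\le t\|v\|$.

By \eqref{uv} and the Cauchy--Schwarz inequality, $\langle u,v\rangle=s\|v\|^2$ for some $s\in[0,t]$. Expanding the squares, we get
\begin{align*}
\|z-z^*\|^2&=\|u\|^2+2\langle u,v\rangle+\|v\|^2\le(1+t^2+2s)\|v\|^2,\\
\|z-z^*\|^2-\|\hat z-z^*\|^2&=2\gamma\langle u+v,v\rangle-\gamma^2\|v\|^2=\gamma(2-\gamma+2s)\|v\|^2 .
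\end{align*}
Therefore $\|\hat z-z^*\|^2\le(1-\varphi_t(s))\|z-z^*\|^2\le r(t)^2\|z-z^*\|^2$.
\end{proof}

The next theorem contains \cite[Theorem~3.5]{TY}, with the sharper factor of \cite{GY}.

\begin{theorem}[Linear convergence]\label{thm:exact}
Let $T^{-1}$ be Lipschitz continuous at $0$ with modulus $a>0$, and let $\{z^k\}$ be generated by \eqref{exact}. Then $z^k\to z^*$ in norm. For every $k$ with $\|z^k-z^*\|\le a\tau$, and thus for all large $k$,
\begin{equation}\label{rate-exact}
\|z^{k+1}-z^*\|^2\le r(a/c_k)^2\|z^k-z^*\|^2\le\varrho_k\|z^k-z^*\|^2,
\end{equation}
where $0<\varrho_k\le\bar\varrho<1$.
\end{theorem}

\begin{proof}
Let $t_0:=\max\{a,d_0/\tau\}/\kappa$. If $d_k\le d_0$, then Lemma~\ref{lem:step} gives $d_{k+1}\le r(t_0)d_k$. Since $r(t_0)<1$, induction yields $d_k\le r(t_0)^kd_0\to0$. When $d_k\le a\tau$, the lemma applies with $t=a/c_k$, and \eqref{compare} completes the proof.
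\end{proof}

\begin{remark}
The restriction to large $k$ is not written in the statement of \cite[Theorem~3.5]{TY}, but it enters the proof there through \cite[Lemma~3.4]{TY}, and it is explicit in \cite{GY}. It cannot be removed. On $H=\mathbb R$, the operator $T(z)=\max\{-2,\min\{z,2\}\}$ satisfies Definition~\ref{def:lip} with $z^*=0$ and $a=\tau=1$. For $c_0=1$ and $z^0\ge4$ we have $z^1=z^0-2\gamma$, so $d_1/d_0\to1$ as $z^0\to\infty$.
\end{remark}

\subsection{Optimality of the Rate}

Since $r$ was defined through examples, optimality is immediate.

\begin{theorem}[Optimality]\label{thm:opt}
Let $a>0$, and consider the scheme \eqref{exact}.
\begin{itemize}
\item[(1)] If $c_k\equiv c$, then for one of the operators \eqref{example} we have $d_{k+1}=r(a/c)d_k$ for all $k$ and all $z^0$.
\item[(2)] If $\gamma\ge1$, then for $T=T_{ia}$ we have $d_{k+1}^2=\varrho_kd_k^2$ for all $k$, all $z^0$ and every choice of $\{c_k\}$.
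\end{itemize}
\end{theorem}

\begin{proof}
Both assertions follow from \eqref{phi}. For (1), choose $\omega$ so that $s$ attains the maximum in \eqref{r}. For (2), note that $s=0$ and $\mu=\gamma(2-\gamma)$.
\end{proof}

\begin{remark}
If $\gamma<1$, the numerator of $\varphi_t(s)$ is strictly larger than $\mu(1+2s)$, and so $r(a/c_k)^2<\varrho_k$. Thus, as Gu and Yang pointed out, $\varrho_k$ is optimal exactly when $\gamma\ge1$. Assertion (1) is the form of the optimality claim of \cite{TY} that holds for all $\gamma\in(0,2)$.
\end{remark}

\section{Convergence of the Inexact Version}\label{sec:inexact}

In this section we apply the same lemma to \eqref{inexact}. The result contains \cite[Theorem~4.7]{TY}, and its proof does not depend on Theorem~\ref{thm:exact}.

\begin{theorem}[Linear convergence]\label{thm:inexact}
Let $T^{-1}$ be Lipschitz continuous at $0$ with modulus $a>0$, and let $\{z^k\}$ satisfy \eqref{inexact}. Then $z^k\to z^*$ in norm, and for all large $k$,
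\begin{equation}\label{rate-inexact}
\|z^{k+1}-z^*\|\le\frac{r(a/c_k)+\gamma\delta_k}{1-\gamma\delta_k}\,\|z^k-z^*\|\le\theta_k\|z^k-z^*\|,
\end{equation}
where $\theta_k>0$ is given by \eqref{TYfactors}. Moreover, $\limsup_k\theta_k\le\sqrt{\bar\varrho}<1$.
\end{theorem}

\begin{proof}
Since $\delta_k\to0$, we may discard finitely many iterates and assume that $\gamma\delta_k\le1/2$ for all $k$. Let $\hat z^k:=z^k-\gamma(z^k-J_{c_kT}(z^k))$. By \eqref{inexact},
\[
d_{k+1}-\|\hat z^k-z^*\|\le\|z^{k+1}-\hat z^k\|\le\gamma\delta_k\|z^k-z^{k+1}\|\le\gamma\delta_k(d_k+d_{k+1}).
\]
Lemma~\ref{lem:step} therefore gives
\begin{equation}\label{master}
d_{k+1}\le\frac{r(t)+\gamma\delta_k}{1-\gamma\delta_k}\,d_k
\qquad\text{whenever}\quad tc_k\ge\max\{a,\ d_k/\tau\}.
\end{equation}
We use \eqref{master} with three choices of $t$.

First, for each $k$ take any $t$ allowed in \eqref{master}. As $r(t)<1$, the coefficient is at most $1+4\gamma\delta_k\le e^{4\gamma\delta_k}$. Since $\sum_k\delta_k<\infty$, it follows that $R:=\sup_kd_k$ is finite.

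Next, take $t=\max\{a,R/\tau\}/\kappa$, which is allowed for every $k$. The coefficient tends to $r(t)<1$, so $d_k\to0$.

Finally, once $d_k\le a\tau$, take $t=a/c_k$. Together with \eqref{compare} and $\delta_k\to0$, this gives \eqref{rate-inexact} and the bound on $\limsup_k\theta_k$.
\end{proof}

\begin{remark}
For $c_k\equiv c$, the first coefficient in \eqref{rate-inexact} tends to $r(a/c)$. Exact iterates satisfy \eqref{inexact}, so by Theorem~\ref{thm:opt} this limit cannot be lowered.
\end{remark}

\section{Further Remarks on the Assumptions}\label{sec:further}

The proofs show where each assumption is used. In particular, they also yield two of the complements given in \cite{TY}.

The condition on $T^{-1}$ enters only through the second inequality in \eqref{uv}. Suppose instead that $z^*$ is any zero of $T$ and that
\[
\|J_{c_kT}(z^k)-z^*\|\le\frac{a}{c_k}\|z^k-J_{c_kT}(z^k)\|\qquad\text{for all large }k .
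\]
Then \eqref{uv} holds along the iterates with $t=a/c_k$, so \eqref{rate-exact} and \eqref{rate-inexact} remain true for all large $k$. This is the weaker assumption of \cite[Remarks~3 and~4]{TY}.

The summability of $\{\delta_k\}$, as opposed to $\delta_k\to0$, is used only to show that $R<\infty$. Theorem~\ref{thm:inexact} therefore also holds for every bounded sequence that satisfies \eqref{inexact} with $\delta_k\to0$.

No upper bound on $\{c_k\}$ is needed. If $c_k\to\infty$ and $\gamma=1$, then $\theta_k\to0$, which is the superlinear convergence of \cite{Rock}. For the operators \eqref{example}, on the other hand, the $k$th exact step is multiplication by $1-\gamma/(1+\omega/c_k)$, and this number tends to $1-\gamma$. Hence superlinear convergence fails in general when $\gamma\ne1$, as observed in \cite[Section~6]{TY}.

\section{Conclusion}\label{sec:concl}

We have proved the linear convergence of the exact and inexact generalized PPA under Rockafellar's condition from a single one-step estimate. The estimate uses only the two inequalities \eqref{uv}, and it reduces an arbitrary step to a multiplication in the complex plane. With a large value of its parameter $t$ it gives convergence from any starting point. With $t=a/c_k$ it gives the rates of Tao and Yuan, in the optimal form found by Gu and Yang.

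\end{document}
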